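# A Nearly Square-Root Lower Bound on the Passes Needed for Accurate Multi-Class SVM Training

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many passes over the data are needed to train a linear multi-class Support Vector Machine (SVM) with $Y$ classes when the data do not fit into memory. We prove that, for every fixed $\delta>0$ and large $Y$, approximating the Crammer–Singer objective within a factor of two takes more than $Y^{1/2-\delta}$ passes in the worst case. The hard problems have only $(\log Y)^{O(1/\delta)}$ features, $m=Y^K$ examples for any fixed integer $K\ge 8$, and a polynomially large regularization constant. The bound is unconditional. It holds for every randomized solver with at most $m/Y^5$ bits of memory, even if the examples are shuffled at random once before training. For these parameters it is nearly tight, since a path-following solver needs only $\sqrt Y\,\mathrm{polylog}\,Y$ passes. One-against-all training on the same data needs $\mathrm{polylog}\,Y$ passes, so the two formulations are exponentially far apart in this measure. For binary classification we obtain a lower bound of $n^{1/2-\delta}$ passes for separating $m=n^K$ shuffled examples in dimension $n$ with $m/n^5$ bits, even when every example has polylogarithmically many non-zero features.

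**Keywords:** risk minimization, multi-class classification, support vector machine, large-scale learning, streaming lower bounds

## 1. Introduction

On very large training sets, a solver spends most of its time reading examples. The splice site experiment of Franc and Sonnenburg (2009) is typical: their cutting plane solver made 138 iterations over 50 million examples in about 41 hours, of which five minutes went to the reduced problems. It is therefore natural to ask how few passes *any* accurate solver could make.

We study this question for the multi-class SVM of Crammer and Singer (2001),

$$\min_{\mathbf w} F(\mathbf w):=\frac12\|\mathbf w\|^2+\frac Cm\sum_{i=1}^m\max_{y}\big([\![y\ne y_i]\!]+\langle \mathbf w_y-\mathbf w_{y_i},\mathbf x_i\rangle\big), \tag{1}$$

where $\mathbf x_i\in\Re^n$, $\|\mathbf x_i\|\le1$, $y_i\in\{1,\dots,Y\}$, $C\ge1$ and $\mathbf w=(\mathbf w_1,\dots,\mathbf w_Y)$. We denote the optimal value by $F^*$. The usual alternative, one-against-all, solves $Y$ independent binary problems (Rifkin and Klautau, 2004). These can share their passes. We ask whether (1) can likewise be solved in a number of passes that hardly depends on $Y$.

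Known upper bounds do not settle this. The guarantees of Teo et al. (2007) and Franc and Sonnenburg (2009) are polynomial in $C/\varepsilon$, where $\varepsilon$ is the precision. For linear programs with $d$ variables, Assadi, Karpov and Zhang (2019), building on Clarkson (1995), use $O(dr)$ passes and memory $m^{1/r}\mathrm{poly}(d,\log m)$. Liu et al. (2023) use the interior point method of Lee and Sidford (2014) to obtain about $\sqrt d$ passes with memory about $d^2$. Problem (1) has $d=nY$ parameters.

The published lower bounds that we know of are of three kinds. Those that allow large memory give at most logarithmically many passes (Assadi, Karpov and Zhang, 2019; Çekirge et al., 2025). The polynomial pass bound of Assadi, Chen and Khanna (2019) for maximum flow needs exponentially large numbers and memory subquadratic in the number of vertices. The third kind restricts access to the problem, either to parallel subgradient queries (Nemirovski, 1994; Bubeck et al., 2019) or to matrix-vector products (Kornowski and Shamir, 2025; matched by Karmarkar et al., 2026). Bubeck et al. reach the exponent $1/2$ in the dimension, but for a convex function given by an oracle.

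In this paper we show that coupling the classes is by itself enough to force nearly $\sqrt Y$ passes, for a polynomially large $C$. We highlight four properties of the result.

- **Few features.** It holds with $n$ polylogarithmic in $Y$, where one-against-all needs only polylogarithmically many passes.
- **Large memory.** It allows $m/Y^5=m^{1-5/K}$ bits, an exponent arbitrarily close to one. The solver may compute anything from the examples that it reads.
- **Shuffled data.** It holds for a uniformly random order that is kept for all passes.
- **Nearly optimal exponent.** A solver with memory $Y^2\,\mathrm{polylog}\,Y$ needs only $\sqrt Y\,\mathrm{polylog}\,Y$ passes.

Section 2 defines the model and gives the upper bound. Section 3 constructs the hard problems and treats binary and multi-class classifiers in turn. Section 4 concludes. The appendices contain the information-theoretic argument and the convergence analysis.

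## 2. Multi-Pass Solvers

A *solver with $p$ passes and $S$ bits* reads the sequence of examples $p$ times in the same order and keeps a state of $S$ bits. The next state is an arbitrary function of the current state, the current example, its position, the pass number and a random string. The output is a function of the final state and the random string. The data are *shuffled* if their order is uniformly random.

We first give a solver against which the lower bound can be measured. Consider

$$F(\mathbf w)=\frac12\|\mathbf w\|^2+\frac Cm\sum_{i=1}^m\max_{1\le y\le Y}\big(b_{iy}+\langle\psi_{iy},\mathbf w\rangle\big),\qquad \mathbf w\in\Re^d, \tag{2}$$

with $Y\ge2$, $C\ge1$, $b_{iy}\in[0,1]$ and $\|\psi_{iy}\|\le2$. This includes (1), with $d=nY$, and the binary SVM, with $d=n$.

Given $\varepsilon\in(0,1]$, let $s=\varepsilon/(2C\ln Y)$. Let $f$ be obtained from $F$ by replacing each $\max_y t_y$ with $s\ln\sum_y e^{t_y/s}$. Set

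$$\kappa=1+4C/s,\quad M=mY^2+d,\quad \Lambda=4\ln(5\kappa M),\quad \rho_0=\frac1{100\Lambda},\quad c_0=\frac1{400\Lambda^2}.$$

The solver maintains a vector $\mathbf w$, a $d\times d$ matrix $B$ and a number $\mu>0$. With $\xi\sim N(0,I)$, define

$$\mathbf g=\mu^{-1}B^T\,\mathbb E\nabla f(\mathbf w+B\xi),\qquad H=\mu^{-1}B^T\,\mathbb E\nabla^2 f(\mathbf w+B\xi)\,B. \tag{3}$$

**Algorithm 1** Gaussian path following

1. Set $\mathbf w:=\mathbf 0$, $\mu:=(4C/\rho_0)^2$ and $B:=\sqrt\mu\,I$.
2. Estimate $\mathbf g$ and $H$ in one pass, sampling $\xi$ separately for each example.
3. Set $\mathbf w:=\mathbf w-B\mathbf g/(8\Lambda)$ and $B:=B-B(H-I)/(8\Lambda)$.
4. Set $\mu:=\mu/\big(1+c_0\rho_0/(4\sqrt d)\big)$.
5. If $\mu\le\varepsilon/(4d+2\kappa)$, return $\mathbf w$. Otherwise go to Step 2.

**Theorem 1** *For problem (2), Algorithm 1 can be implemented with $O(\sqrt d\,\Lambda^4)$ passes, $O(d^2\Lambda)$ bits and time polynomial in $m,d,Y,C,1/\varepsilon$, so that $F(\mathbf w)\le F^*+\varepsilon$ with probability at least $1-1/(3m)$.*

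The proof is in Appendix B. The rate $\sqrt d$ is that of Lee and Sidford (2014) and Liu et al. (2023). We give a direct argument because writing (2) with linear constraints adds $m$ variables. Step 3 is a natural gradient step of Gaussian variational inference (see Khan and Rue, 2023; Kumar et al., 2025).

In problem (1) every loss is at least $\max\{0,1-\sqrt2\|\mathbf w\|\}$, so $F^*\ge1/4$. Thus $\varepsilon=1/4$ gives a factor-two approximation.

## 3. Lower Bound on the Number of Passes

Our main result is the following.

**Theorem 2** *Fix $\delta\in(0,1/10]$ and an integer $K\ge8$. For every sufficiently large $Y$ there is an $n\le(\ln Y)^{13/\delta}$ with the following property. Let $m=Y^K$ and $C=2mY^{36}$. For every solver with*

$$p\le Y^{1/2-\delta}\ \text{ passes and }\ S\le m/Y^5\ \text{ bits}$$

*there is a linearly separable set of $m$ examples in the unit ball of $\Re^n$, with $Y$ classes, on which the solver achieves $F(\mathbf w)\le2F^*$ with probability less than $2/3$. The probability is over the solver's random string and the shuffling of the data.*

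The same construction gives a bound for sparse binary problems.

**Theorem 3** *Fix $\delta\in(0,1/10]$ and an integer $K\ge8$. Let $n$ be sufficiently large and $m=n^K$. For every solver with at most $n^{1/2-\delta}$ passes and $m/n^5$ bits, there is a set of $m$ binary examples in the unit ball of $\Re^n$ such that*

- *each example has at most $(\ln n)^{18/\delta}$ non-zero features;*
- *a hyperplane through the origin separates the set with margin at least $n^{-2}$;*
- *on the shuffled set, the solver finds a $\mathbf w$ with $y_i\langle\mathbf w,\mathbf x_i\rangle>0$ for all $i$ with probability less than $2/3$.*

**Remark 1** Take the parameters of Theorem 2 and any memory size $Y^3\le S\le m/Y^5$. By Theorems 1 and 2, the optimal number of passes for (1) lies between $Y^{1/2-\delta}$ and $\sqrt Y(\ln Y)^{O(1/\delta)}$. Running $Y$ binary instances of Algorithm 1 side by side solves all one-against-all problems, to any inverse-polynomial precision, in $(\ln Y)^{O(1/\delta)}$ passes.

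**Remark 2** The constant $C$ is large, so Theorem 2 concerns training near the hard-margin limit. Neither theorem covers a fresh shuffle in every pass. The memory bound also excludes caching a number for every example, as the solvers of Franc and Sonnenburg (2009) do. Versions that recompute these numbers in additional passes are covered, provided that the rest of their state fits.

### 3.1 A Hidden System of Inequalities

We hide a long chain of linear inequalities among random decoys. Consecutive inequalities share a random sign vector, which we call a *name*. As in pointer chasing (Nisan and Wigderson, 1993), an inequality can be recognized only after its predecessor has been found.

The intended solution must satisfy the decoys too. This requires some slack in every inequality, and along a plain chain the slack compounds exponentially. We stop this by recursion. A chain is cut into $q$ stages, and each stage runs in one of $8q$ possible places. A random route rarely meets the true route, which lets one extra inequality recover the slack of all $q$ stages. Each level multiplies the length by about $q$ and the size by about $q^2$. This is the source of the exponent $1/2$.

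**Parameters.** Fix $\delta\in(0,1/10]$ and $K\ge8$. Let $Y$ be large and $Y^8\le m\le Y^K$. Put

$$L=\lceil24\ln(400m)\rceil,\quad q=\lceil(8L)^{2/\delta}\rceil,\quad \theta=\frac1{300q^2},\quad Q=\lceil2\theta^{-2}\ln(400m)\rceil,$$

$$\alpha=1+3\theta,\quad\beta=1+1/q,\quad\lambda=\alpha\beta,\quad\omega_i=\alpha\lambda^{q-i}/q\quad(1\le i\le q).$$

The numbers $L,q,Q$ are polylogarithmic in $Y$. Since $\alpha^{q+1}\le e^{0.02/q}\le1+0.021/q$ and $\beta^q\le e$, we have

$$\beta\le\alpha\lambda^q\le\beta^q+\frac{0.06}q\le3,\qquad \omega_i\le\frac3q,\qquad\sum_{i=1}^q\omega_i\ge\beta^q-1. \tag{4}$$

**Variables.** Let $D$ be the largest integer with $(8q^2L)^D\le Y/3$. Take a complete tree of depth $D$ with root $o$. Each internal node $\nu$ has children $\nu(h,i,b)$, indexed by a *lane* $h\in\{1,\dots,L\}$, a *stage* $i\in\{1,\dots,q\}$ and a *place* $b\in\{1,\dots,8q\}$. The tree has $N\le2Y/3$ nodes.

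Each node has a scalar $\tau_\nu$, an entry register $\mathbf u_\nu\in\Re^Q$ and an exit register $\mathbf v_\nu\in\Re^Q$. The vector $\mathbf z$ collects all these variables. For a name $\mathbf c\in\{-1,1\}^Q$ and any register $\mathbf r$, define the *deficit*

$$d_\nu(\mathbf c,\mathbf r)=\tau_\nu-\langle\mathbf c,\mathbf r\rangle/Q .$$

**Items.** An *item* consists of a node $\nu$, a type, and the places and names that this type requires. It defines a linear form $\ell(\mathbf z)$ and stands for the inequality $\ell(\mathbf z)\ge0$.

1. A leaf has one type, with form
$$\beta\, d_\nu(\mathbf c,\mathbf u_\nu)-d_\nu(\mathbf c',\mathbf v_\nu).$$
2. An internal node has a *link* type for each lane $h$ and each $i\in\{0,\dots,q\}$, with form
$$\alpha\, d_\nu(\mathbf c,\mathbf v_{\nu(h,i,b)})-d_\nu(\mathbf c',\mathbf u_{\nu(h,i+1,b')}).$$
For $i=0$ the first register is replaced by $\mathbf u_\nu$ and $b$ is omitted. For $i=q$ the second is replaced by $\mathbf v_\nu$ and $b'$ is omitted.
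3. An internal node also has one *budget* type, with form
$$\frac1L\sum_{h=1}^L\sum_{i=1}^q\omega_i\big(\tau_\nu-\tau_{\nu(h,i,b_{hi})}\big)-(\alpha\lambda^q-\beta)\,d_\nu(\mathbf c,\mathbf u_\nu).$$

Each form involves only one node and its children. By (4), its coefficients have $\ell_1$-norm at most 10.

**Planted items.** Call the root *active*. For every active internal node and every pair $(h,i)$, choose a place independently and uniformly, and call the corresponding child active. Give each active node an entry name and an exit name. All names are independent and uniform, except that the entry name of the root is the all-ones vector $\mathbf 1$. Denote the exit name of the root by $\chi$.

At each active node we plant one item of each of its types. It uses the chosen places and, for each register in it, the name of that register. Let $J$ be the number of planted items.

Define $\mathbf z^*$ as follows. At an active node, $\tau_\nu=1$ and the registers equal their names. At all other nodes the variables are zero. Every planted form vanishes at $\mathbf z^*$.

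**Decoys and the stream.** The *decoy distribution* $\pi$ picks a uniform node, then a uniform type at that node, then independent uniform places and names. Let $m_0$ be the largest multiple of $100J^2$ not exceeding $m/2$. The *item stream* has length $m_0$. The planted items occupy uniformly random distinct positions, and the other positions hold independent samples from $\pi$.

**Lemma 1** *With probability at least $0.99$, every form in the item stream is non-negative at $\mathbf z^*$.*

PROOF: Fix $\mathbf z^*$ and consider one decoy. If its node is inactive, then so are the children, and the form is zero. Suppose that the node is active.

The registers of $\mathbf z^*$ have entries in $\{-1,0,1\}$. By Hoeffding's inequality, a deficit with a random name exceeds $1+\theta$ with probability at most $e^{-Q\theta^2/2}\le1/(400m)$. The same bound holds for falling below $1-\theta$. Hence, except with probability $1/(200m)$, a link or leaf decoy has value at least
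$$\alpha(1-\theta)-(1+\theta)\ge0,$$
where we used $\beta\ge\alpha$.

For a budget decoy, the number of pairs $(h,i)$ at which it picks the active child is binomial with mean $L/8$. By the Chernoff bound it exceeds $L/4$ with probability at most $e^{-L/24}\le1/(400m)$. So, except with probability $1/(200m)$, (4) shows that the form is at least

$$\Big(\beta^q-1-\frac3{4q}\Big)-\Big(\beta^q+\frac{0.06}q-\beta+2\theta\Big)=\frac{0.19}q-2\theta>0.$$

A union bound over the decoys completes the proof. ■

**Lemma 2** *Let $\sigma\ge0$. If $\ell(\mathbf z)\ge-\sigma$ for every planted form and $d_o(\mathbf 1,\mathbf u_o)\le\sigma$, then*

$$\langle\chi,\mathbf v_o\rangle/Q\ge\tau_o-(Y+2)\sigma .$$

PROOF: For an active node $\nu$ with entry name $\mathbf c$ and exit name $\mathbf c'$, put
$$G_\nu=\beta d_\nu(\mathbf c,\mathbf u_\nu)-d_\nu(\mathbf c',\mathbf v_\nu).$$
We claim that if $\nu$ has height $k$, then $G_\nu$ is a non-negative combination of planted forms with total weight at most $(10q)^k$. At a leaf, $G_\nu$ is itself planted.

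Let $\nu$ be internal. Fix a lane, with active children $\nu_1,\dots,\nu_q$. Let $E_i$ and $X_i$ be the deficits $d_\nu$ of the entry and exit registers of $\nu_i$ with respect to their names. Put $X_0=d_\nu(\mathbf c,\mathbf u_\nu)$ and $E_{q+1}=d_\nu(\mathbf c',\mathbf v_\nu)$. The planted links of the lane are $\ell_i=\alpha X_i-E_{i+1}$, and

$$G_{\nu_i}=\beta E_i-X_i-(\tau_\nu-\tau_{\nu_i})/q .$$

Since $\lambda=\alpha\beta$, the following sum telescopes:

$$\sum_{i=0}^q\lambda^{q-i}\ell_i+\sum_{i=1}^q\alpha\lambda^{q-i}G_{\nu_i}=\alpha\lambda^qX_0-E_{q+1}-\sum_{i=1}^q\omega_i(\tau_\nu-\tau_{\nu_i}).$$

Average over the lanes and add the planted budget form. The result is $\beta X_0-E_{q+1}=G_\nu$. By (4), the total weight is at most $1+3(q+1)+3q(10q)^{k-1}\le(10q)^k$. This proves the claim.

As $(10q)^D\le Y$, we get $G_o\ge-Y\sigma$. The lemma follows from $\beta\le2$ and
$$\langle\chi,\mathbf v_o\rangle/Q=\tau_o-\beta d_o(\mathbf 1,\mathbf u_o)+G_o.\qquad■$$

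Thus a sufficiently accurate solution is positively correlated with $\chi$. The next theorem says that such a vector cannot be found in few passes.

**Theorem 4** *For sufficiently large $Y$, a solver with $p\le Y^{1/2-\delta}$ passes and $S\le m/Y^5$ bits that reads the item stream outputs a vector $\hat{\mathbf v}$ with $\langle\chi,\hat{\mathbf v}\rangle>0$ with probability at most $0.55$.*

The proof is in Appendix A. We apply the theorem twice in the same way. Each item is converted into one example, and $m-m_0$ fixed examples are inserted in random order at random positions. A solver can simulate this using only its random string. Since the item stream is exchangeable, the resulting data are shuffled.

Suppose that, on the event of Lemma 1, every successful output reveals a vector positively correlated with $\chi$. A solver that succeeds with probability $2/3$ on each such data set would find this vector with probability at least $0.66$, contrary to Theorem 4. It therefore remains to give the conversions.

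### 3.2 Training Linear Binary Classifiers

PROOF OF THEOREM 3: Use the construction with $\delta/2$ and $2K$ in place of $\delta$ and $K$, with $m=n^K$ and $Y=\lfloor n/(2Q+1)\rfloor$. Here $Y$ is only a size parameter, and $Q$ depends only on $m$ and $\delta$. For large $n$ we have $Y^8\le m\le Y^{2K}$, $n^{1/2-\delta}\le Y^{1/2-\delta/2}$ and $m/n^5\le m/Y^5$. The vector $\mathbf z$ fits into $\Re^n$.

Identify forms with their coefficient vectors and let $\gamma=1/(2Y)$. An item with form $\ell$ becomes the example $\ell+\gamma\tau_o$. The fixed examples are copies of $\tau_o$ and of $-d_o(\mathbf 1,\mathbf u_o)+\gamma\tau_o$. All labels are $+1$; negating an example together with its label changes nothing. Divide all examples by 11, which puts them in the unit ball. Each has at most $2Q+qL+2\le(\ln n)^{18/\delta}$ non-zero entries.

On the event of Lemma 1, $\mathbf z^*$ separates the examples with margin at least $\gamma/(11\sqrt n)\ge n^{-2}$. Conversely, any strict separator $\mathbf z$ has $\tau_o>0$ and satisfies the assumptions of Lemma 2 with $\sigma=\gamma\tau_o$. Hence $\langle\chi,\mathbf v_o\rangle>0$. ■

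### 3.3 Training Linear Multi-Class SVM Classifiers

For Theorem 2 we make each node a class, so that all nodes reuse the same few features. One difficulty remains. An example in (1) compares its class with *all* others, whereas we want it to compare two chosen classes. Four extra features solve this. They use the fact that any two points of the moment curve in $\Re^4$ span an edge of its convex hull (Gale, 1963).

PROOF OF THEOREM 2:

*Classes and features.* Class 1 is a reference class and class 2 is the root. Every other node gets its own class, and we identify nodes with their classes.

Create a group of $2Q+1$ features for each pair consisting of a parity and an index $(h,i,b)$. A node uses the group given by the parity of its depth and its index as a child. The root uses any even group. Thus a node and its children use pairwise distinct groups, and a form at that node can be read as a feature vector.

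Add four last features, the first of which has unit vector $\mathbf e_*$. Then

$$n=16q^2L(2Q+1)+4=O(q^6L^2)\le(\ln Y)^{13/\delta}.$$

*Examples.* Let $\gamma=Y^{-7}$. For $y\ne y'$ define

$$P_{yy'}(t)=\frac{t-y'}{y-y'}-\frac{3Y}\gamma(t-y)^2(t-y')^2 .$$

Let $\mathbf s_{yy'}\in\Re^n$ hold the coefficients of $t,t^2,t^3,t^4$ in its last four entries and zeros elsewhere. A triple $(y,y',\mathbf a)$ denotes the example $\mathbf a+\gamma\mathbf s_{yy'}$ with label $y$. We use these triples:

- (a) $(\nu,1,\ell)$ for each item of the stream, with node $\nu$ and form $\ell$;
- (b) $(\nu,\nu',\pm\mathbf e_j)$ for each node $\nu$ with parent $\nu'$ and each feature $j$ in the group of $\nu$;
- (c) $(y,y',\mathbf 0)$ for all $y\ne y'$;
- (d) $(2,1,-d_o(\mathbf 1,\mathbf u_o))$ and $(2,1,\mathbf e_\tau-\mathbf e_*)$, where $\mathbf e_\tau$ is the unit vector of the feature of $\tau_o$.

The triples (b)–(d) are fixed, and there are at most $2Y^2$ of them. Repeat some so that the total is $m$. All examples have norm at most $Y^6$. We work with these unscaled examples and $C=2mY^{24}$. Dividing the examples by $Y^6$ and multiplying $C$ by $Y^{12}$ gives the problem in the theorem, and this only rescales $\mathbf w$ and $F$.

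*A solution with zero loss.* Assume the event of Lemma 1. For a node $\nu$, let $\bar{\mathbf w}_\nu$ contain the values of $\mathbf z^*$ at $\nu$ and at its children, in their groups. For every class $y$, let the last four entries of $\bar{\mathbf w}_y$ be $(y,y^2,y^3,y^4)$. All other entries are zero.

Every triple satisfies $\langle\bar{\mathbf w}_y-\bar{\mathbf w}_{y'},\mathbf a\rangle\ge0$. It also satisfies $|\langle\bar{\mathbf w}_y-\bar{\mathbf w}_{y''},\mathbf a\rangle|\le2Y$ for all $y''$. Under the weights $\bar{\mathbf w}/\gamma$, its margin against class $y''$ is

$$\gamma^{-1}\langle\bar{\mathbf w}_y-\bar{\mathbf w}_{y''},\mathbf a\rangle+P_{yy'}(y)-P_{yy'}(y'').$$

For $y''=y'$ this is at least 1. For $y''\notin\{y,y'\}$ it is at least $-2Y/\gamma+1-Y+3Y/\gamma\ge1$. So the data are separable, and

$$2F^*\le\|\bar{\mathbf w}\|^2/\gamma^2\le Y(n+4Y^8)Y^{14}\le Y^{24}.$$

*Every good solution reveals $\chi$.* Let $F(\mathbf w)\le2F^*$. Then each example has loss at most $1/2$, and $\|\mathbf w_y-\mathbf w_{y'}\|\le2Y^{12}$ for all $y,y'$. Add the margin of $(y,y',\mathbf a)$ against $y'$ to the margin of $(y',y,\mathbf 0)$ against $y$. The terms coming from $(t-y)^2(t-y')^2$ cancel, leaving

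$$\langle\mathbf w_y-\mathbf w_{y'},\mathbf a\rangle+\frac{2\gamma}{y-y'}\langle\mathbf w_y-\mathbf w_{y'},\mathbf e_*\rangle\ge1. \tag{5}$$

Consequently every triple satisfies

$$\langle\mathbf w_y-\mathbf w_{y'},\mathbf a\rangle\ge-4Y^5. \tag{6}$$

Define $\mathbf z$ by reading the variables of each node $\nu$ from its group in $\mathbf w_\nu-\mathbf w_1$. By (6) for the triples (b), the copy of a variable held by the parent class differs from it by at most $4Y^5$. Forms have $\ell_1$-norm at most 10, so (6) for the triples (a) gives $\ell(\mathbf z)\ge-44Y^5$ for every planted form. The first triple in (d) gives $d_o(\mathbf 1,\mathbf u_o)\le4Y^5$.

Inequality (5) for $(2,1,\mathbf 0)$ gives $\langle\mathbf w_2-\mathbf w_1,\mathbf e_*\rangle\ge Y^7/2$. The second triple in (d) then gives $\tau_o\ge Y^7/2-4Y^5$. By Lemma 2,

$$\langle\chi,\mathbf v_o\rangle/Q\ge Y^7/2-4Y^5-44(Y+2)Y^5>0$$

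for large $Y$. ■

## 4. Conclusions

For a polynomially large regularization constant, multi-class SVM training can require nearly $\sqrt Y$ passes with only polylogarithmically many features. This remains true after one random shuffle and with $m/Y^5$ bits of memory. In this regime the rate of interior point methods is optimal up to an arbitrarily small power of $Y$, while one-against-all training needs exponentially fewer passes. We leave open whether similar bounds hold for solvers that cache values for every example, for data reshuffled in every pass, or for a constant number of features.

## Appendix A. Analysis of the Shuffled Stream

We prove Theorem 4 from a general lemma on planted chains. The proof compares the true stream with streams in which only the beginning of the chain is planted. Its tools, the product structure of transcripts and the superadditivity of information, are standard (Bar-Yossef et al., 2004). Pointer chasing in random order was studied by Chakrabarti et al. (2008) and Guha and McGregor (2009). We need a separate argument because our planted items are correlated over long distances through their places.

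Let $\pi$ be a distribution on a finite set, and let $e_1,\dots,e_J$ be random elements of its support. Each index $k$ has a fixed *time* $t(k)\in\{1,\dots,T\}$, with at most $W$ indices per time. Write $e_{\le r}=(e_k:t(k)\le r)$. Assume:

- (A1) If $r\ge0$ and $t(k)\ge r+2$, then $\Pr(e_k=e\mid e_{\le r})\le\Gamma\pi(e)$ for all $e$.
- (A2) The vector $\chi$ is uniform on $\{-1,1\}^Q$ and independent of $e_{\le T-1}$.

Form a stream of length $m_0$, a multiple of $100J^2$. Put the $e_k$ at uniformly random distinct positions and independent samples from $\pi$ elsewhere.

**Lemma 3** *Let $T\ge10$, $p\le T/(6W)$ and $10^9J^5\Gamma p^2S\le m_0$. Then the output $\hat{\mathbf v}$ of any solver with $p$ passes and $S$ bits satisfies $\Pr(\langle\chi,\hat{\mathbf v}\rangle>0)\le0.55$.*

PROOF: We may fix the random string of the solver. Cut the stream into $100J^2$ equal consecutive chunks. The solver visits them in order, $p$ times each.

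*Step 1: the frontier.* Two planted items share a chunk with probability at most $0.005$. Assume that none do. Put $r_0=0$. At visit $j$, put $r_j=r_{j-1}+1$ if the visited chunk contains a planted item of time $r_{j-1}+1$, and $r_j=r_{j-1}$ otherwise.

If this frontier reaches $T$, there are items of times $1,\dots,T$ whose chunk numbers form at most $p$ increasing runs. There are at most $W^T$ choices of items. For each choice, at most $p^T$ of the $T!$ equally likely orders have this form. The probability is therefore at most $(eWp/T)^T\le(e/6)^{10}<0.001$.

From now on, fix an assignment of the items to distinct chunks for which the frontier stays below $T$. The numbers $r_j$ are then fixed. The position $s_k$ of item $k$ is uniform in its chunk, independently of the items, of $\chi$ and of the other positions.

*Step 2: likelihood ratios.* Let $\mathbb P_r$ be the law under which only the items of time at most $r$ are inserted and all other positions hold samples from $\pi$. The true law is $\mathbb P_T$.

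Let $\Pi_j$ list the states after the first $j$ visits. The streams producing a given value of $\Pi_j$ form a product of sets $A_c$, one for each chunk $c$. Here $A_c$ consists of the contents that cause the listed transitions at the visits to $c$. It changes only when $c$ is visited.

Let $Z$ be a chunk filled with independent samples from $\pi$. For a position $s$ in chunk $c$, define

$$\rho_j(s,e)=\frac{\Pr(Z\in A_c\mid Z_s=e)}{\Pr(Z\in A_c)}=\frac{\Pr(Z_s=e\mid Z\in A_c)}{\pi(e)},\qquad \rho_{jk}=\rho_j(s_k,e_k).$$

Let $\Omega$ collect all $e_k$, all $s_k$ and $\chi$. Given $\Omega$, the chunks are independent. So the joint laws of $(\Omega,\Pi_j)$ satisfy

$$\mathbb P_T(\Omega,\Pi_j)=\mathbb P_r(\Omega,\Pi_j)\prod_{k:\,t(k)>r}\rho_{jk}. \tag{7}$$

Put $\eta=1/(100J)$, so that $(1+\eta)^J\le1.02$. Say that visit $j$ *fails* if $|\rho_{jk}-1|>\eta$ for some $k$ with $t(k)>r_j$. Initially all ratios equal 1.

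*Step 3: failures are rare.* Suppose that the first failure is at visit $j$, and write $r=r_j$. It must be caused by the item $k$ in the visited chunk $c$, since no other ratio changes. Moreover $t(k)\ge r+2$. Indeed, the frontier did not advance at this visit, as otherwise $t(k)=r$, and hence $t(k)\ne r+1$.

All other factors in (7) are at most $1+\eta$. The $\mathbb P_T$-probability that the first failure is at visit $j$ is therefore at most

$$1.02\;\mathbb E_r\big[\rho_{jk}\,[\![\,|\rho_{jk}-1|>\eta\,]\!]\big]. \tag{8}$$

Taylor's formula gives $\rho\ln\rho-\rho+1\ge(\rho-1)^2/(2\max\{\rho,1\})$, and so

$$\rho\,[\![\,|\rho-1|>\eta\,]\!]\le8\eta^{-2}(\rho\ln\rho-\rho+1).$$

Under $\mathbb P_r$, the list $\Pi_j$ depends only on $e_{\le r}$, the positions of these items and the decoys. Given these, $s_k$ is uniform and, by (A1), $e_k$ has law at most $\Gamma\pi$. Thus (8) is at most

$$1.02\cdot\frac{8\Gamma}{\eta^2}\cdot\frac{100J^2}{m_0}\;\mathbb E_r\sum_{s\in c}\mathrm{KL}\big(\mathrm{law}(Z_s\mid Z\in A_c)\,\big\|\,\pi\big).$$

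Relative entropy with respect to a product measure is superadditive, so the sum is at most $\ln(1/\Pr(Z\in A_c))$.

Under $\mathbb P_r$, chunk $c$ is distributed as $Z$ and is independent of the other chunks. Once those are fixed, $\Pi_j$ is determined by the at most $p$ states produced at visits to $c$. The corresponding sets $A_c$ partition the contents of $c$ into at most $2^{pS}$ parts. Hence $\mathbb E_r\ln(1/\Pr(Z\in A_c))\le pS$.

At most $Jp$ visits can be the first to fail. The probability of any failure is thus at most $9\cdot10^6J^5\Gamma p^2S/m_0\le0.009$.

*Step 4: the output.* Let $r<T$ be the final frontier. By (A2), under $\mathbb P_r$ the output is independent of $\chi$, so it has $\langle\chi,\hat{\mathbf v}\rangle>0$ with probability at most $1/2$. By (7), the $\mathbb P_T$-probability that this happens without a failure is at most $0.51$. Adding $0.005+0.001+0.009$ proves the lemma. ■

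PROOF OF THEOREM 4: Identify an active node by the sequence of pairs $(h,i)$ on its path from the root. This indexing is deterministic, and the places and names attached to these sequences are independent.

We assign times recursively. A leaf item takes one time step. An internal node first takes one step for its budget item and its links with $i=0$. Then, for $i=1,\dots,q$, its $L$ active children of stage $i$ run simultaneously, followed by one step for the links with index $i$. A node of height $k$ takes $T_k$ steps, where $T_0=1$ and $T_k=q(T_{k-1}+1)+1$. Thus $T=T_D$ lies between $q^D$ and $4q^D$, and we can take $W=2L^D$.

Each name occurs only at one time or at two consecutive times. So the names of an item of time at least $r+2$ are uniform, and independent of $e_{\le r}$ and all places. The fixed root name causes no exception, since it occurs only at time 1.

The places listed in a budget item occur only in items of that node and its descendants, none of which is earlier. They are therefore uniform given $e_{\le r}$ and the node. The remaining data of an item are its node, its type and at most two places. Hence (A1) holds with

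$$\Gamma=N\,(L(q+1)+1)\,(8q)^2\le Y\,\mathrm{polylog}\,Y .$$

The name $\chi$ occurs only at time $T$, which gives (A2).

From $8L\le q^{\delta/2}$ and $\delta\le1/10$ we obtain

$$q/L\ge(8q^2L)^{1/2-\delta/2},\qquad qL\le(8q^2L)^{0.525}.$$

Also $Y/(24q^2L)\le(8q^2L)^D\le Y$. For large $Y$ it follows that

$$\frac T{6W}\ge\frac{(q/L)^D}{12}\ge Y^{1/2-\delta},\qquad J\le WT\le8Y^{0.525}.$$

In particular $m_0\ge m/4$. Since $p^2\le Y$, we have $J^5\Gamma p^2\le Y^{4.625}\,\mathrm{polylog}\,Y=o(Y^5)$. All assumptions of Lemma 3 therefore hold for $S\le m/Y^5$. ■

## Appendix B. Convergence Analysis

We prove Theorem 1 by showing that the residual $\mathbf r=(\mathbf g,H-I)$ stays small. Pairs are measured by $\|(\mathbf u,U)\|^2=\|\mathbf u\|^2+\|U\|_F^2$. We use the notation of Section 2 only.

We have $F\le f\le F+\varepsilon/2$ and $I\preceq\nabla^2f\preceq\kappa I$. The Hessian of the $i$-th smoothed maximum is

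$$\frac1{2s}\sum_{y,y'}p_yp_{y'}(\psi_{iy}-\psi_{iy'})(\psi_{iy}-\psi_{iy'})^T,$$

where $p_y$ are the softmax weights. So every Hessian of $f$ is a non-negative combination of the same $M$ matrices of the form $\mathbf a\mathbf a^T$.

Put $\phi(\mathbf x)=f(\mathbf w+B\mathbf x)/\mu$ and, for symmetric $U$,

$$\mathcal G(\mathbf u,U)=\mathbb E\,\phi(\mathbf u+(I+U)\xi)-\ln\det(I+U).$$

Gaussian integration by parts gives $\nabla\mathcal G(\mathbf 0,0)=\mathbf r$.

**Lemma 4** *If $\|\mathbf r\|\le\rho_0$ and $\|(\mathbf u,U)\|\le\rho_0$, then all eigenvalues of $\nabla^2\mathcal G(\mathbf u,U)$ lie in $[1/(32\Lambda),\,8\Lambda]$.*

PROOF: From $B^TB/\mu\preceq H\preceq2I$ we get $\nabla^2\phi\preceq2\kappa I$. Let $A=\nabla^2\phi(\mathbf u+(I+U)\xi)$ and $\bar H=\mathbb EA$. We first show that $I/2\preceq\bar H\preceq2I$.

For a unit vector $\mathbf e$, let $\varphi=\mathbf e^T\nabla^2\phi\,\mathbf e\in[0,2\kappa]$ and $\Phi(t)=\mathbb E\varphi(t\mathbf u+(I+tU)\xi)$ for $t\in[0,1]$. Differentiating the Gaussian density gives $\Phi'(t)=\mathbb E[\varphi Z]$, where

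$$Z=\xi^TP_t\mathbf u+\xi^TP_tU\xi-\mathrm{tr}(P_tU),\qquad P_t=(I+tU)^{-1}.$$

Here $\|Z\|_{L^2}\le2\rho_0$. A polynomial of degree two in Gaussian variables satisfies $\|Z\|_{L^k}\le(k-1)\|Z\|_{L^2}$ for $k\ge2$ (hypercontractivity; Janson, 1997, Chapter 5). Hölder's inequality with $k=\Lambda$ yields

$$|\Phi'|\le(2\kappa)^{1/\Lambda}\Phi^{1-1/\Lambda}\cdot2\Lambda\rho_0\le0.06\max\{1,\Phi\}.$$

Since $\Phi(0)\in[0.99,1.01]$, we get $\Phi(1)\in[1/2,2]$.

Now fix a direction $(\mathbf v,V)$ with $V$ symmetric. The matrix $A$ is a non-negative combination of $M$ fixed matrices $\mathbf a_j\mathbf a_j^T$. Outside an event of probability at most $2Me^{-\Lambda/2}$, we have $\langle\mathbf a_j,V\xi\rangle^2\le\Lambda\|V\mathbf a_j\|^2$ for all $j$. On the exceptional event, use Cauchy–Schwarz and $\mathbb E\|V\xi\|^4\le3\|V\|_F^4$. This gives

$$\mathbb E(V\xi)^TA(V\xi)\le\Lambda\,\mathrm{tr}(V\bar HV)+2\kappa\sqrt{6M}e^{-\Lambda/4}\|V\|_F^2\le3\Lambda\|V\|_F^2 .$$

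The second derivative of $\mathcal G$ in this direction is $a+\mathrm{tr}((P_1V)^2)$, where $a=\mathbb E(\mathbf v+V\xi)^TA(\mathbf v+V\xi)$. The trace lies between $\|V\|_F^2/2$ and $2\|V\|_F^2$. The preceding bounds imply

$$a\le4\|\mathbf v\|^2+6\Lambda\|V\|_F^2,\qquad\tfrac12\|\mathbf v\|^2\le2a+6\Lambda\|V\|_F^2 .$$

The first inequality gives the upper bound. The second gives $\|(\mathbf v,V)\|^2\le32\Lambda(a+\|V\|_F^2/2)$, which is the lower bound. ■

PROOF OF THEOREM 1: We show that $\|\mathbf r\|\le\rho_0$ throughout.

*Start.* Write $f=\frac12\|\cdot\|^2+C\tilde R$, so that $\|\nabla\tilde R\|\le2$. Initially $\mathbf r=C\mu^{-1/2}(\mathbb E\nabla\tilde R,\mathbb E[\nabla\tilde R\,\xi^T])$. Bessel's inequality gives $\|\mathbf r\|\le2C/\sqrt\mu=\rho_0/2$.

*One iteration.* Carried out exactly, Step 3 moves to $(\mathbf w+B\mathbf u,B(I+U))$ with $(\mathbf u,U)=-\mathbf r/(8\Lambda)$. By Lemma 4,

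$$\|\nabla\mathcal G(\mathbf u,U)\|\le\big(1-1/(256\Lambda^2)\big)\rho_0 .$$

With $P=(I+U)^{-1}$, the new values $\mathbf g^+,H^+$ of (3) satisfy

$$\nabla_{\mathbf u}\mathcal G=P\mathbf g^+,\qquad\nabla_U\mathcal G=\tfrac12\big(P(H^+-I)+(H^+-I)P\big).$$

Taking the inner product with the new residual $\mathbf r^+$ shows that $\|\mathbf r^+\|\le(1+\|U\|_F)\|\nabla\mathcal G\|$. As $\|U\|_F\le1/(800\Lambda^2)$, we obtain $\|\mathbf r^+\|\le(1-c_0)\rho_0$.

Step 4 replaces $\mathbf r^+$ with $(1+\vartheta)\mathbf r^++\vartheta(\mathbf 0,I)$, where $\vartheta=c_0\rho_0/(4\sqrt d)$. This adds at most $c_0\rho_0/2$ to its norm and leaves $c_0\rho_0/2$ for errors.

*Errors.* From $I/2\preceq H\preceq2I$ we get

$$\frac\mu{2\kappa}I\preceq B^TB\preceq2\mu I,\qquad\|\mathbb E\nabla f\|^2\le2\kappa\mu . \tag{9}$$

Also $H=\mu^{-1}B^T\mathbb E[\nabla f(\mathbf w+B\xi)\xi^T]$, and $\nabla f$ is $\kappa$-Lipschitz. Near the iterates, $\mathbf r$ is therefore Lipschitz in $(\mathbf w,B)$ with a constant polynomial in $d,\kappa,\mu,1/\mu$. It suffices to carry out Step 3 to inverse-polynomial precision.

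The contribution of the regularizer to (3) is known exactly. The gradient and Hessian of each smoothed loss are bounded by $2$ and $4/s$. By Hoeffding's inequality, polynomially many samples per example give the required precision in all iterations with probability at least $1-1/(3m)$. The solver stores $O(d^2)$ numbers of $O(\Lambda)$ bits each.

*Termination.* Let $\tilde{\mathbf w}$ minimize $f$ and let $\mathbf x=\mathbf w+B\xi$. Strong convexity gives

$$f(\tilde{\mathbf w})\ge f(\mathbf x)+\langle\nabla f(\mathbf x),\tilde{\mathbf w}-\mathbf x\rangle+\tfrac12\|\tilde{\mathbf w}-\mathbf x\|^2 .$$

Take expectations, and use Jensen's inequality, $\mathbb E\langle\nabla f(\mathbf x),B\xi\rangle=\mu\,\mathrm{tr}H$ and (9). This yields

$$f(\mathbf w)-f(\tilde{\mathbf w})\le\mu\,\mathrm{tr}H+\tfrac12\|\mathbb E\nabla f\|^2\le\mu(2d+\kappa).$$

At termination the right-hand side is at most $\varepsilon/2$, so $F(\mathbf w)\le F^*+\varepsilon$. Finally, $\ln\mu$ decreases by $O(\Lambda)$ in total, so there are $O(\Lambda/\vartheta)=O(\sqrt d\,\Lambda^4)$ iterations. ■

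## References

S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. In *STOC*, 2019.

S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *PODS*, 2019.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4), 2004.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

N. E. Çekirge, W. Gay, and D. P. Woodruff. Multipass linear sketches for geometric LP-type problems. arXiv:2507.11484, 2025.

A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. In *STOC*, 2008.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

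K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, 2:265–292, 2001.

V. Franc and S. Sonnenburg. Optimized cutting plane algorithm for large-scale risk minimization. *Journal of Machine Learning Research*, 10:2157–2192, 2009.

D. Gale. Neighborly and cyclic polytopes. In *Proceedings of Symposia in Pure Mathematics*, volume 7, 1963.

S. Guha and A. McGregor. Stream order and order statistics: Quantile estimation in random-order streams. *SIAM Journal on Computing*, 38(5), 2009.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

M. E. Khan and H. Rue. The Bayesian learning rule. *Journal of Machine Learning Research*, 24, 2023.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria. In *COLT*, 2025.

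N. Kumar, T. Möllenhoff, M. E. Khan, and A. Lucchi. Optimization guarantees for square-root natural-gradient variational inference. arXiv:2507.07853, 2025.

Y. T. Lee and A. Sidford. Path finding methods for linear programming. In *FOCS*, 2014.

S. C. Liu, Z. Song, H. Zhang, L. Zhang, and T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. In *ICALP*, 2023. arXiv:2009.06106.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

R. Rifkin and A. Klautau. In defense of one-vs-all classification. *Journal of Machine Learning Research*, 5, 2004.

C. H. Teo, Q. Le, A. Smola, and S. V. N. Vishwanathan. A scalable modular convex solver for regularized risk minimization. In *KDD*, 2007.
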